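\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Points of non-linearity of random neural networks conditioned to fit data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the function on an interval computed by a random ReLU network with one hidden layer of width $w$, conditioned to lie within $\eps$ of a fixed piecewise-linear target. Without conditioning, Holmes showed that the number of points of non-linearity is binomial for rectangular and Gaussian parameters. We prove that the binomial law survives the conditioning if and only if $\eps\gg w^{-1/4}$, and that its law of large numbers survives if and only if $\eps\gg 1/w$. At $\eps$ of order $1/(w\log w)$ there is a phase transition, which we locate exactly. On one side the number of points of non-linearity grows like an explicit power of $w$; on the other it has an explicit limit law of negative binomial type. We also find the exact unconditioned law for spherical weights.
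\end{abstract}

\section{Introduction}

Holmes \cite{Hol} proposed to measure the simplicity of the function computed by a neural network through its points of non-linearity, which we call \emph{knots} for short. He proved that a random network with one input and one hidden layer has a binomially distributed number of knots in a given interval, if its parameters are uniform in a box or Gaussian. For weights uniform in a ball he computed the mean. The mean has also been studied for deep random networks: Hanin and Rolnick \cite{HR} bounded it, and Kogan, Jananthan and Kepner \cite{KJK} and \"Ozkan and Hirsch \cite{OH} found its leading term, the latter also for several inputs.

These formulae describe a network which has seen no data. The first extension proposed in \cite[\S1.3]{Hol} is to condition on fitting training data, with the expectation that similar results hold under some over-parametrisation condition. In this paper we find the exact condition, and describe what replaces the binomial law when the condition fails.

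\subsection{Random weights and training data}

Sampling parameters at random, conditionally on a good fit, has been put forward as a model for stochastic gradient descent \cite{MVSL}. Buzaglo et al.\ \cite{BHN} proved generalisation bounds for this procedure. G{\l}uch and Urbanke \cite{GU} related the probability of approximating a piecewise-linear target to the number of knots of the target. Hron et al.\ \cite{HNPS} showed that, for a fixed finite data set and a Gaussian likelihood, a reparametrised posterior approaches the prior as the width grows; this is the closest precedent for part (1) of Theorem~\ref{thm:loose}, where the data set is arbitrary and the tolerance shrinks. For a different model of training, Shevchenko, Kungurtsev and Mondelli \cite{SKM} bounded the number of knots of a mean-field limit. We know of no earlier determination of the conditional law of the number of knots.

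\subsection{Main results}

Fix $R\in(0,\infty)$ and put $I=[-R,R]$. The network computes
\[
f_\theta(x)=v_0+\sum_{i=1}^w v_i\,(a_ix+b_i)_+ .
\]
Except in the spherical case, all parameters are independent. As in \cite{Hol}, the $a_i$ and $b_i$ are either uniform on $[-T,T]$ (the \emph{rectangular} case) or normal with mean $0$ and variance $\nu$ (the \emph{Gaussian} case). The law of the output layer is irrelevant in \cite{Hol}, but matters here; we take the $v_i$ standard normal. Let $N$ be the number of knots of $f_\theta$ in $(-R,R)$. Holmes proved that $N$ has law $\Bin(w,\cP)$, with $\cP$ as in the following table. The other two columns are used in Theorem~\ref{thm:tight}.
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{l|c|c|c}
 & \cP & \kappa & \chi(t)\\ \hline
\text{rectangular} & \frac R2\ \ (R\le1),\quad 1-\frac1{2R}\ \ (R\ge1)
 & \dfrac1{\sqrt{2\pi}\,T(1-\cP)} & \dfrac1{\max(1,|t|)}\\
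\text{Gaussian} & \frac2\pi\arctan R
 & \dfrac1{\pi\sqrt\nu\,(1-\cP)} & \dfrac1{\sqrt{1+t^2}}
\end{array}
\]

Fix a continuous piecewise-linear target $g\colon I\to\R$, with $k\ge0$ knots $\tau_1<\dots<\tau_k$ in $(-R,R)$, and put $\tau_0=-R$, $\tau_{k+1}=R$. Given a closed set $X\subseteq I$ of training inputs and a tolerance $\eps$, we condition on the event
\[
F=\{\,|f_\theta(x)-g(x)|\le\eps\text{ for all }x\in X\,\}.
\]
Both $X$ and $\eps$ may depend on $w$, and we always assume $w^{-A}\le\eps\le\frac12$ for some fixed $A$. Limits are as $w\to\infty$, and `with high probability' means with probability tending to $1$.

The case $X=I$ represents abundant data. Indeed, if finite sets increase to a dense subset of $I$, the corresponding events decrease to the event for $X=I$, so the conditional laws converge in total variation. Our statements for $X=I$ therefore also hold for sufficiently fine finite training sets.

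\subsubsection{Loose fits}

\begin{theorem}[Propositions \ref{prop:loose}, \ref{prop:critical} and \ref{prop:tight}]\label{thm:loose}
In the rectangular and Gaussian cases, the following hold conditionally on $F$.
\begin{enumerate}
\item If $w^{1/4}\eps\to\infty$ then, for any choice of the sets $X$, the total variation distance between the law of $N$ and $\Bin(w,\cP)$ tends to $0$.
\item If $X=I$, this distance tends to $0$ if and only if $w^{1/4}\eps\to\infty$; and $N/w\to\cP$ in probability if and only if $w\eps\to\infty$.
\item If $X=I$, $w^{1/4}\eps\to0$ and $w\eps\to\infty$, there are constants $c,C>0$ such that with high probability
\[
c\,w^{1/3}\eps^{-2/3}\le w\cP-N\le C\,w^{1/3}\eps^{-2/3}.
\]
\end{enumerate}
\end{theorem}

So the over-parametrisation condition for the binomial law is $w\gg\eps^{-4}$.

\subsubsection{Tight fits}

\begin{theorem}[Proposition \ref{prop:tight}]\label{thm:tight}
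In the rectangular and Gaussian cases, let $X=I$ and suppose that
\[
\kappa\,w\,\eps\log(1/\eps)\longrightarrow\lambda\in[0,\infty].
\]
The following hold conditionally on $F$.
\begin{enumerate}
\item If $\lambda<1$, then $N-k$ converges in law to the random variable with probability generating function
\begin{equation}\label{eq:pgf}
\prod_{l=0}^{k}\ \prod_{t\in\{\tau_l,\tau_{l+1}\}}\frac{1-\lambda\chi(t)}{1-\lambda\chi(t)z}.
\end{equation}
With high probability every knot is within $o(1)$ of $\{\tau_0,\dots,\tau_{k+1}\}$.
\item If $1\le\lambda\le\infty$, then $\log(1+N)/\log w\to1-1/\lambda$ in probability.
\item If $1<\lambda<\infty$, then with high probability all but $o(N)$ of the knots are within $o(1)$ of the set $\{\chi=1\}$.
\end{enumerate}
\end{theorem}

For example, in the rectangular case with $R\le1$ and $\lambda<1$,
\[
\PP(N=k+r\mid F)\longrightarrow\binom{2k+1+r}{r}\lambda^r(1-\lambda)^{2k+2}.
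\]
When $\lambda=0$ the network has, with high probability, exactly as many knots as the target, although its width tends to infinity. In the Gaussian case with $1<\lambda<\infty$, almost all of the knots gather at the origin, whatever the target.

For $\lambda<1$ we also find that $\PP(F)$ has order $(1-\cP)^ww^{k-1}\eps^{2k+2}$. Each knot of the target thus costs a factor of order $w\eps^2$, however short a description the target has. This quantifies the discussion of the sawtooth function in \cite{Hol}.

\subsubsection{Spherical parameter space}

Here $(a_1,\dots,a_w)$ is uniform in the ball of radius $T$, the $b_i$ are independent and uniform on $[-T,T]$, and there are no training data. Holmes computed $\E N$ for $R\le1$, and left the individual probabilities open.

\begin{theorem}[Section \ref{sec:spherical}]\label{thm:spherical}
If $0<R\le1$ and $0\le m\le w$, then
\[
\PP(N=m)=\sum_{j=m}^w(-1)^{j-m}\binom jm\binom wj\Big(\frac R{\sqrt\pi}\Big)^j\frac{\Gamma(\frac w2+1)}{\Gamma(\frac{w+j}2+1)}.
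\]
\end{theorem}

\subsection{Possible generalisations and extensions}

\subsubsection{Other parameter distributions}
Any fixed variance for the $v_i$ reduces to our setting by rescaling $g$ and $\eps$. We do not treat a variance which shrinks with $w$, nor the spherical case with training data. In both, a single neuron is very unlikely to produce a knot as sharp as those of the target.

\subsubsection{Other targets and architectures}
Our arguments use that the target has a fixed number of knots, and that there is one input and one hidden layer. It would be interesting to remove any of these restrictions, and to find the limit of $N/w$ when $w\eps$ tends to a positive constant.

\section{Parameter space notation}\label{sec:notation}

Positive constants $c,C$ may change from line to line. They may depend on $T,\nu,R,g,A$, but not on $w$ or $X$; numbered constants are fixed once chosen. All estimates are for large $w$, and limits may be taken along subsequences. We write $\phi$ for the standard normal density and $\xi$ for a standard normal variable, and put
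\[
n=(w/\eps^2)^{1/3}\ge w^{1/3}.
\]
Thus $w^{1/4}\eps\to\infty$ means $n=o(\sqrt w)$, and $w\eps\to\infty$ means $n=o(w)$.

Let $p$ be the density of a neuron $(a,b)$. The neuron is \emph{inner} if $t=-b/a$ lies in $(-R,R)$, which has probability $\cP$, and \emph{outer} otherwise. Almost surely $N$ is the number of inner neurons. The pair $(t,a)$ has density $|a|\,p(a,-at)$. The slope of $f_\theta$ jumps by $s=v|a|$ at $t$, and so $(t,s)$ has density
\[
\rho(t,s)=\int p(a,-at)\,\phi(s/|a|)\,da .
\]
On $I\times\R$ this function is continuous and positive, $\rho(t,s)\le\rho(t,0)$, and $\int\rho(t,s)\,ds$ is bounded. With $\mu=w/(1-\cP)$, direct integration gives
\begin{equation}\label{eq:kappa}
2\mu\,\rho(t,0)=\kappa w\chi(t).
\end{equation}

We write $\omega$ for a list of at most $w$ neurons, and $f_v$ for the function obtained from $\omega$ and the output parameters $v$. Let $\PP_{m,j}$ be the law of a list of $m$ inner and $j$ outer neurons, all independent, where $m+j\le w$. Conditioning on $N=m$ gives $\PP_{m,w-m}$, up to order.

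The bias $v_0$ and the outer neurons contribute an affine function on $I$. Given $\omega$, its two coefficients are centred Gaussian with covariance
\[
\Sigma=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\sum_{i\text{ outer},\ b_i>0}\begin{pmatrix}b_i^2&a_ib_i\\a_ib_i&a_i^2\end{pmatrix}.
\]
The expected contribution $\Sigma_*$ of one outer neuron is positive definite, and $a^2+b^2$ has an exponential moment. By Chernoff's bound there are $C_0,c_0>0$ such that each of
\begin{align}
&\textstyle\sum_i(a_i^2+b_i^2)\le C_0w,\label{eq:R1}\\
&\Sigma\succeq c_0w\,\Id\label{eq:R2}
\end{align}
has $\PP_{m,j}$-probability at least $1-e^{-cw}$; for \eqref{eq:R2} we require $j\ge(1-\cP)w/3$. Under \eqref{eq:R2}, every affine function $\alpha+\beta x$ equals $f_h$ on $I$ for some $h$ with $|h|^2\le(\alpha^2+\beta^2)/(c_0w)$.

The \emph{mass} of an interval $J\subseteq I$ is $\sum_{t_i\in J}a_i^2$. We let $Y_J$ be the value of $f_v$ at the midpoint of $J$ minus the average of its values at the endpoints, so that
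\begin{equation}\label{eq:Y}
Y_J=-\tfrac12\sum_{t_i\in J}v_i\,|a_i|\dist(t_i,\partial J).
\end{equation}

\section{Gaussian output weights}

Fix $\omega$, and let $\gamma$ be the standard Gaussian law of $v$. For a continuous function $\psi$ put
\[
Z(\omega,\psi)=\gamma\{v:|f_v-\psi|\le\eps\text{ on }X\},\qquad Z(\omega)=Z(\omega,0)=\gamma(K),
\]
where $K=\{v:|f_v|\le\eps\text{ on }X\}$ is a symmetric convex neighbourhood of $0$. Let $\gamma_K$ be $\gamma$ conditioned on $K$, and write its covariance matrix as $\Id-M$. We put $z_{m,j}=\E_{m,j}Z(\omega)$, and write $F^0$ for the event $F$ with $g$ replaced by $0$.

We use two classical results. Pr\'ekopa's theorem \cite{Pre} says that marginals of log-concave functions are log-concave. \v{S}id\'ak's inequality \cite{Sid} says that $\PP(|G_i|\le y_i\text{ for all }i)\ge\prod_i\PP(|G_i|\le y_i)$ for centred jointly Gaussian variables $G_i$. The next lemma collects some standard facts.

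\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item The function $s\mapsto Z(\omega,s\psi)$ is even and log-concave, hence non-increasing in $|s|$. In particular $Z(\omega,\psi)\le Z(\omega)$, and adding a neuron to $\omega$ does not increase $Z(\omega)$.
\item If $K'$ is symmetric then $\gamma(K'+h)\ge e^{-|h|^2/2}\gamma(K')$. If $0<y\le1$ then $\gamma(yK)\ge y^{w+1}\gamma(K)$.
\item We have $0\preceq M\preceq\Id$ and $\tr M\le-2\log\gamma(K/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from Pr\'ekopa's theorem. For (2), we have $\gamma(K'+h)=e^{-|h|^2/2}\int_{K'}\cosh\langle h,v\rangle\,d\gamma$, and the second claim follows on substituting $v\mapsto yv$. For (3), the density under $\gamma_K$ of a unit linear functional is $\phi$ times an even log-concave function, so its variance is at most $1$. Finally, $y\mapsto\log\gamma(yK)$ is concave by Pr\'ekopa's theorem, and its derivative at $1$ is $\tr M$. Compare this with the slope of the chord over $[\frac12,1]$.
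\end{proof}

Suppose that $\omega^+$ is obtained from $\omega$ by adding a neuron $(a,b)$, with index $i$, and put $U(s)=Z(\omega,s(ax+b)_+)$. Integrating over $v_i$ last gives
\begin{equation}\label{eq:add}
Z(\omega^+)=\E\,U(\xi),\qquad Z(\omega^+)M_{ii}(\omega^+)=\E\big[(1-\xi^2)U(\xi)\big].
\end{equation}

The following estimate uses a standard method for Gaussian small ball probabilities \cite{LS}. The power $\eps^{-2/3}$ in $n$ is the one known for integrated Brownian motion \cite{KS}.

\begin{lemma}\label{lem:ball}
There is $C_1$ such that \eqref{eq:R1} implies $\gamma(K/2)\ge e^{-C_1n}$. Hence $\PP(F^0)$ and all the $z_{m,j}$ are at least $\frac12e^{-C_1n}$.
\end{lemma}

\begin{proof}
Let $\mathcal D_j$ be the partition of $I$ into $2^j$ equal intervals. Successive linear interpolation gives
\[
\sup_I|f_v|\le\max|f_v(\pm R)|+\sum_{j\ge0}\max_{J\in\mathcal D_j}|Y_J|.
\]
Put $j_0=\lceil\log_2n\rceil$. Then $v\in K/2$ if $|f_v(\pm R)|\le\eps/4$ and $|Y_J|\le2^{-|j-j_0|/2}\eps/24$ for all $j$ and all $J\in\mathcal D_j$. By \eqref{eq:R1} and \eqref{eq:Y} we have $\Var f_v(\pm R)\le Cw$ and $\sum_{J\in\mathcal D_j}\Var Y_J\le Cw4^{-j}$. A centred Gaussian variable $G$ satisfies $-\log\PP(|G|\le y)\le C\log(1+y^{-2}\Var G)$. \v{S}id\'ak's inequality and concavity of the logarithm now give
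\[
-\log\gamma(K/2)\le C\log n+C\sum_{j\ge0}2^j\log\big(1+C\,8^{j_0-j}2^{|j-j_0|}\big)\le C2^{j_0}.\qedhere
\]
\end{proof}

We compare $F$ with $F^0$ in two ways. The first is to let a few neurons copy the target, a device also used in \cite{GU,BHN}.

\begin{lemma}\label{lem:poly}
We have $\PP(F)\ge w^{-C}\PP(F^0)$ and $w^{-C}z_{m,0}\le z_{m,j}\le z_{m,0}$.
\end{lemma}

\begin{proof}
On $I$, the function $g$ is a linear combination of $k$ inner and two outer neurons lying in the interior of the support of $p$. The output is locally Lipschitz in the parameters, so the first $k+2$ terms of the sum defining $f_\theta$ add up to within $\eps/w$ of $g$ with probability at least $w^{-C}$. Independently, the rest of $f_\theta$ is bounded by $(1-1/w)\eps$ on $X$ with probability at least $c\,\PP(F^0)$, by Lemma~\ref{lem:gauss}(1) and (2). This proves the first claim. Similarly, the outer neurons contribute at most $\eps/w$ on $I$ with probability at least $w^{-C}$, by \eqref{eq:R1} and \v{S}id\'ak's inequality at $\pm R$. This gives the lower bound on $z_{m,j}$, and the upper bound is Lemma~\ref{lem:gauss}(1).
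\end{proof}

The second comparison shares each knot of the target among many nearby neurons.

\begin{lemma}\label{lem:shift}
Assume \eqref{eq:R2}. Let $\psi=\alpha+\beta x+\sum_ls_l(x-y_l)_+$, with at most $k+1$ terms in the sum, where the $y_l\in(-R,R)$ differ from all the $t_i$, and $|\alpha|,|\beta|,|s_l|\le S$. Let $\delta>0$ and $0<S^2\le B\le w$. Suppose that each of the intervals $[y_l-\delta,y_l)$ and $(y_l,y_l+\delta]$ which is contained in $(-R,R)$ has mass at least $B$. Then
\[
Z(\omega,\psi)\ge Z(\omega)\Big(1-CS^2/B-C\big(\delta\sqrt B/\eps\big)^{1/2}\Big).
\]
\end{lemma}

\begin{proof}
Starting from $y=y_l$, move to the right until the accumulated mass is at least $B$ or the end of $I$ is reached, and do the same to the left. This gives a closed interval $J_l\subseteq[y-\delta,y+\delta]$ whose interior has mass less than $2B$.

Suppose that mass $B$ is reached on both sides. On each side take the probability measure on the knots in $J_l$ with weights proportional to $a_i^2$. Some mixture $(\pi_i)$ of these two measures has barycentre $y$, and $\pi_i\le a_i^2/B$. The function $(x-y)_+-\sum_i\pi_i(x-t_i)_+$ vanishes outside $J_l$ and is bounded by $\delta$. Up to an affine function with bounded coefficients, $(x-t_i)_+$ equals $(a_ix+b_i)_+/|a_i|$; and $\sum_i(\pi_i/|a_i|)^2\le1/B$. If instead mass $B$ is not reached on some side, then one of $(x-y)_+$ and $(x-y)_+-(x-y)$ already vanishes on $I\setminus J_l$ and is bounded by $\delta$ on $I$.

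Using \eqref{eq:R2} for the affine terms, we obtain $\psi=f_h+\tilde\psi$ on $I$, where $|h|^2\le CS^2/B$, the function $\tilde\psi$ vanishes outside $\bigcup_lJ_l$, and $|\tilde\psi|\le(k+1)S\delta$. Let $K'$ be the symmetric set of those $v\in K$ with $|f_v|\le\eps-(k+1)S\delta$ on $X\cap\bigcup_lJ_l$. Then
\[
Z(\omega,\psi)\ge\gamma(K'+h)\ge e^{-CS^2/B}\,\gamma_K(K')\,Z(\omega).
\]

Put $\eta=(\delta\sqrt B/\eps)^{1/2}$. We may assume $\eta<1$, and it remains to show that $\gamma_K(K')\ge1-C\eta$. If $X\cap J_l$ is non-empty, let $x^-$ and $x^+$ be its extreme points. Under $\gamma_K$, each of $f_v(x^\pm)$ has an even log-concave density on $[-\eps,\eps]$, so exceeds $(1-\eta)\eps$ in absolute value with probability at most $\eta$. On $[x^-,x^+]$ the function $f_v$ differs from its chord by at most $D=\int_{J_l}|f_v'(x)-f_v'(y_l)|\,dx$. Since $\gamma_K$ has covariance at most $\Id$, the mean of $D$ is at most $2\delta\sqrt{2B}$. By Markov's inequality, $D+(k+1)S\delta>\eta\eps$ with probability at most $C\eta$. Summing over $l$ finishes the proof.
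\end{proof}

\section{Loose fits}

In this section $w\eps\to\infty$, so $n=o(w)$. We estimate the cost of turning one outer neuron into an inner one.

Fix $a_0>0$ such that $p$ is bounded below on $\{|a|\le4a_0,\ |b|\le R|a|\}$. An inner neuron is \emph{standard} if $a_0\le|a|\le2a_0$. Cut $I$ into $\lceil n\rceil$ \emph{cells} of equal length $\ell$. Call a cell \emph{poor} if it contains fewer than $c_1w\ell$ knots of standard neurons. We say that $\omega$ is \emph{regular} if \eqref{eq:R1} and \eqref{eq:R2} hold and the poor cells have total length at most $C_2n/w$.

\begin{lemma}\label{lem:regular}
For suitable $c_1$ and $C_2$, if $m\ge\cP w/3$ and $j\ge(1-\cP)w/3$, then $\omega$ is irregular with $\PP_{m,j}$-probability at most $e^{-(C_1+1)n}$.
\end{lemma}

\begin{proof}
For small $c_1$, a union of cells of total length $y$ contains a binomial number of standard knots with mean at least $2c_1wy$. So all of its cells are poor with probability at most $e^{-c_1wy/4}$. Thus $\omega$ is irregular with probability at most $2e^{-cw}+2^{n+1}e^{-c_1C_2n/4}$. Take $C_2$ large, and recall that $n=o(w)$.
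\end{proof}

By Lemma~\ref{lem:ball}, this probability is at most $2e^{-n}$ times any of the $z_{m',j'}$. As $n\ge w^{1/3}$, it remains negligible after multiplication by any power of $w$.

\begin{lemma}\label{lem:ratio}
Let $m+j=w$, with $m\ge\cP w/2$ and $j\ge(1-\cP)w/2$. Then
\[
\big|\log(z_{m-1,j+1}/z_{m,j})\big|\le Cn/w.
\]
If $X=I$, then also $\log(z_{m-1,j+1}/z_{m,j})\ge cn/w$.
\end{lemma}

\begin{proof}
Draw $\omega$ from $\PP_{m-1,j}$, put $z'=z_{m-1,j}$, and add a neuron $(a,b)$ as in \eqref{eq:add}. If it is outer then it is affine on $I$, so \eqref{eq:R2} and Lemma~\ref{lem:gauss}(2) give $U(s)\ge U(0)\big(1-Cs^2(a^2+b^2)/w\big)$. Hence
\[
0\le1-z_{m-1,j+1}/z'\le C/w.
\]
From now on the new neuron is inner. Since $z_{m,j}\le z'$, it suffices to show that $z'-z_{m,j}\le C(n/w)z'$, and that $z'-z_{m,j}\ge c(n/w)z_{m,j}$ if $X=I$.

\emph{The upper bound.} Let $\omega$ be regular. A cell which is not poor has mass at least $cw/n$. Apply Lemma~\ref{lem:shift} to $\psi=(ax+b)_+$, with $S=\max(1,R)|a|$, $\delta=2\ell$ and $B=\eta w/n$, where $\eta$ is a small constant. As $\delta\sqrt B/\eps\le4R\sqrt\eta$, we get $U(1)\ge U(0)/2$, unless $S^2>\eta B$ or the new knot lies in a cell next to a poor cell. These exceptions have probability at most $Cn/w$, by Markov's inequality and regularity.

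Suppose that $U(1)\ge U(0)/2$, and put $d(s)=1-U(s)/U(0)$. Log-concavity gives $1-d(2)\le(1-d(1))^2$, so $d(2)\ge\frac32d(1)$. Thus $(s^2-1)(d(s)-d(1))$ is non-negative for all $s$, and is at least $d(s)$ for $|s|\ge2$. Since $d$ is non-decreasing in $|s|$,
\[
\frac{\E[(1-\xi^2)U(\xi)]}{U(0)}=\E\big[(\xi^2-1)(d(\xi)-d(1))\big]\ge\PP(|\xi|\ge2)\,\E\,d(\xi).
\]
By \eqref{eq:add}, this says that $Z(\omega)-Z(\omega^+)\le CZ(\omega^+)M_{ii}(\omega^+)$. The inner neurons of $\omega^+$ are exchangeable and $M\succeq0$, so
\[
z'-z_{m,j}\le\frac Cm\,\E_{m,j}[Z\tr M]+C\frac nw\,z'.
\]
By Lemmas \ref{lem:gauss}(3) and \ref{lem:ball} we have $\tr M\le2C_1n$ under \eqref{eq:R1}, and $\tr M\le w+1$ always. The upper bound follows.

\emph{The lower bound.} Let $X=I$. We first show that a regular list satisfies
\begin{equation}\label{eq:trace}
\sum_{i\text{ standard}}M_{ii}\ge cn.
\end{equation}
Group the cells into blocks of $3q$ consecutive cells, discarding any remainder; here $q$ is a large constant. Put $\Lambda=3q\ell$. There are $o(n)$ poor cells, so by \eqref{eq:R1} at least half of the blocks contain no poor cell and have mass at most $2C_0w\Lambda/R$. For such a block $J$ write $Y_J=\langle h,v\rangle$, and let $h'$ be the projection of $h$ to the coordinates of standard neurons. From \eqref{eq:Y}, using the middle third of $J$ for the second estimate,
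\[
|h|^2\le Cw\Lambda^3,\qquad|h'|^2\ge cw\Lambda^3,
\]
with constants independent of $q$. Since $w\Lambda^3\ge cq^3\eps^2$, we can fix $q$ so that $|h'|\ge4\eps$. On $K$ we have $|Y_J|\le2\eps$. The covariance of $\langle h',v\rangle$ and $Y_J$ under $\gamma_K$ is therefore at most $2\eps|h'|$, and so $\langle h',Mh\rangle\ge|h'|^2/2$. The Cauchy--Schwarz inequality for $M$ gives
\[
\langle h',Mh'\rangle\ge\frac{|h'|^4}{4|h|^2}\ge c|h'|^2.
\]
The vectors $h'$ for different blocks are orthogonal, which proves \eqref{eq:trace}.

Now let $i$ be the index of the new neuron. By \eqref{eq:trace} and exchangeability,
\begin{equation}\label{eq:standard}
\E_{m,j}[ZM_{ii};\ i\text{ standard}]\ge c(n/w)z_{m,j}.
\end{equation}
On the other hand $s^2\phi(s)\le C\phi(s/2)$, so \eqref{eq:add} gives
\[
Z(\omega^+)M_{ii}(\omega^+)\le\E\big[\xi^2(U(0)-U(\xi))\big]\le C\,\E\big[U(0)-U(2\xi)\big].
\]
The last expectation is the decrease in $Z(\omega)$ caused by adding the neuron $(2a,2b)$. On the event that $(a,b)$ is standard, the density of $(2a,2b)$ is at most a constant times the density of an inner neuron, by the choice of $a_0$. Hence the left side of \eqref{eq:standard} is at most $C(z'-z_{m,j})$.
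\end{proof}

\begin{proposition}\label{prop:loose}
Suppose that $n=o(w)$, and condition on $F$. Then $N/w\to\cP$ in probability. If $n=o(\sqrt w)$, the total variation distance between the law of $N$ and $\Bin(w,\cP)$ tends to $0$. If $X=I$ and $\liminf n/\sqrt w>0$, this distance is bounded away from $0$. If $X=I$ and $n/\sqrt w\to\infty$, then $cn\le w\cP-N\le Cn$ with high probability.
\end{proposition}

\begin{proof}
Lemmas \ref{lem:ball} and \ref{lem:poly} give $\PP(F)\ge e^{-o(w)}$, so the first claim follows from Hoeffding's inequality.

For the others, first condition on $F^0$. The law of $N$ is then $\Bin(w,\cP)$ reweighted by $z_{m,w-m}$. Up to an error $e^{-cw}$, we may restrict $m$ to the range of Lemma~\ref{lem:ratio}. By that lemma and monotonicity of likelihood ratios, the restricted law lies stochastically between the restricted binomial laws reweighted by $e^{-Cnm/w}$ and by $e^{Cnm/w}$. If $X=I$, the second weight can be replaced by $e^{-cnm/w}$. For $y\to0$, reweighting $\Bin(w,\cP)$ by $e^{-ym}$ gives a binomial law with mean $w\cP-(1+o(1))\cP(1-\cP)wy$, for which the restriction again costs at most $e^{-cw}$.

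If $n=o(\sqrt w)$, it follows that $(N-w\cP)/\sqrt w$ is tight. On any window of length $O(\sqrt w)$ about $w\cP$ the weights $z_{m,w-m}$ are constant up to a factor $1+o(1)$, so the distance tends to $0$. If $X=I$ and $\liminf n/\sqrt w>0$, the central limit theorem gives $\liminf\PP(N\le w\cP\mid F^0)>\frac12$, so the distance is bounded away from $0$. Finally, for $X=I$, Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\PP\big(w\cP-N\notin[cn,Cn]\ \big|\ F^0\big)\le Ce^{-cn^2/w}.
\end{equation}

We now pass to $F$. Suppose that $n\le w^{0.55}$. For regular $\omega$ and a large constant $C$, every subinterval of $I$ of length $\delta=C(1/n+n/w)$ contains a cell which is not poor, and so has mass at least $B=\log w$. Moreover
\[
\delta\sqrt B/\eps=C\sqrt{\log w}\,\big(n^{1/2}w^{-1/2}+n^{5/2}w^{-3/2}\big)\to0.
\]
By Lemma~\ref{lem:shift}, $Z(\omega,g)\ge(1-o(1))Z(\omega)$ uniformly over regular $\omega$, outside a null set. Always $Z(\omega,g)\le Z(\omega)$, and irregular $\omega$ have probability $o(\PP(F^0))$. So the laws of $\omega$ given $F$ and given $F^0$ are at total variation distance $o(1)$, and all the claims transfer.

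If $n>w^{0.55}$, then Lemmas \ref{lem:gauss}(1) and \ref{lem:poly} show that \eqref{eq:tail} holds for $F$ with an extra factor $w^C$. The bound still tends to $0$, as $n^2/w>w^{0.1}$, and this gives the claims in this range.
\end{proof}

\section{Tolerance of order $1/w$}

\begin{proposition}\label{prop:critical}
Suppose that $X=I$ and that $w\eps$ has a finite positive limit. Then there is $c>0$ such that $\PP(N\ge(\cP-c)w\mid F)\to0$.
\end{proposition}

\begin{proof}
Constants here may depend on the limit. Let $\cP w/2\le m\le w$ and draw $\omega$ from $\PP_{m,0}$. By Lemma~\ref{lem:ball}, $z_{m,0}\ge e^{-Cw}$. For a small constant $\eta$, call neuron $i$ \emph{isolated} if $|a_i|\ge\eta$ and $t_i$ is at distance at least $\eta/w$ from $\pm R$ and from all other knots. Call it \emph{faulty} if this fails when only the knots of earlier neurons are considered.

Given the earlier neurons, a neuron is faulty with probability at most $C\eta$. A neuron which is neither isolated nor faulty has its knot at distance less than $\eta/w$ from a faulty one. The non-faulty knots are $\eta/w$-separated, so each faulty knot accounts for at most two such neurons. Hence fewer than $m/2$ neurons are isolated only if at least $m/6$ are faulty. This has probability at most $2^m(C\eta)^{m/6}$, and we fix $\eta$ so that this is at most $z_{m,0}/2$.

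If neuron $i$ is isolated, then \eqref{eq:Y} for $J=[t_i-\eta/w,t_i+\eta/w]$ shows that $|v_i|\le4w\eps/\eta^2\le C$ on $K$. By \eqref{eq:add} and Lemma~\ref{lem:gauss}(1), deleting this neuron multiplies $Z$ by at least $1/\PP(|\xi|\le C)>1$. Deleting any other neuron does not decrease $Z$. Averaging over $i$ and $\omega$ gives $z_{m-1,0}\ge(1+c)z_{m,0}$.

For a small $y>0$ put $m_1=\lceil(\cP-y)w\rceil$ and $m_2=\lceil(\cP-2y)w\rceil$. By Stirling's formula, $\PP(N=m_2)\ge w^{-C}e^{-Cy^2w}$. Lemmas \ref{lem:gauss}(1) and \ref{lem:poly} now give
\[
\PP(N\ge m_1\mid F)\le\frac{w^Cz_{m_1,0}}{\PP(N=m_2)\,z_{m_2,0}}\le w^Ce^{Cy^2w-cyw},
\]
which tends to $0$ if $y$ is small enough.
\end{proof}

\section{Tight fits}

In this section $X=I$. In the lemmas we assume $w\eps\to0$. Put
\[
H=\log(1/\eps),\qquad W=w^k\eps^{2k+2}.
\]
We use the values of a function at its knots as coordinates. This leads to a product of weights over the gaps between knots, much as in pinning models for polymers \cite{CD}.

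A function on $I$ with $m$ knots $t_1<\dots<t_m$ can be written uniquely as $f=\alpha+\beta x+\sum_js_j(x-t_j)_+$. On such functions we define the measure
\[
dV=\mu^m\prod_{j=1}^m\rho(t_j,s_j)\;d\alpha\,d\beta\,dt\,ds.
\]
Let $\cF_m$ be the set of those with $|f-g|\le\eps$ on $I$, and put $V_m=V_m(\eps)=V(\cF_m)$.

Let $\sigma_l$ be the jump in the slope of $g$ at $\tau_l$, and put $L=5/\min_l|\sigma_l|$ (or $L=1$ if $k=0$). The second difference of $g$ at $\tau_l$ with step $L\eps$ exceeds $4\eps$ in absolute value. So every $f\in\cF_m$ has a knot within $L\eps$ of each of $\tau_1,\dots,\tau_k$, and in particular $m\ge k$. We choose one such knot for each $l$ and call it \emph{principal}; the other knots are \emph{surplus}. We say that $f$ is \emph{separated} if, for some choice, the surplus knots and $\tau_0,\dots,\tau_{k+1}$ are at mutual distances at least $H\eps$. The choice is then unique.

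\begin{lemma}\label{lem:upper}
For $0\le r\le w-k$ and $0<\zeta\le1/\eps$,
\begin{equation}\label{eq:upper}
V_{k+r}\le CW(r+1)^{3k+2}e^{2R\zeta}\Big(\kappa w\eps\Big(\log\frac1{\zeta\eps}+C\Big)\Big)^r.
\end{equation}
For the set of $f\in\cF_{k+r}$ having at least $j$ knots in $\{\chi\le1-\eta\}$, this bound holds with an extra factor $(1-\eta)^j$. If $r$ is fixed and $w\eps H$ is bounded, the non-separated $f\in\cF_{k+r}$ have measure $o(W)$.
\end{lemma}

\begin{proof}
Put $G(\Delta)=\min(C_3,2\eps/\Delta)$, where $C_3=\sup_{t\in I}\int\rho(t,s)\,ds/\rho(t,0)$. The integral of $\rho(t,\cdot)$ over an interval of length $2\eps/\Delta$ is at most $\rho(t,0)G(\Delta)$.

Fix $m=k+r$ knots, cutting $I$ into gaps of lengths $\Delta_0,\dots,\Delta_m$. Replace $(\alpha,\beta)$ by the coefficients of $f$ on a longest gap, of length $\Delta$ say; this has Jacobian $1$. The constraints at the ends of that gap confine these coefficients to a set of area $(2\eps)^2/\Delta$. This equals $2\eps G(\Delta)$, since $\Delta\ge2R/(w+1)$. Now move outwards from that gap. Given the variables already met, each $s_j$ is confined to an interval of length $2\eps/\Delta'$, where $\Delta'$ is the length of the next gap. By \eqref{eq:kappa}, the density of $V$ restricted to $\cF_m$, with respect to $dt$, is at most
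\[
2\eps\prod_{j=1}^m\frac{\kappa w\chi(t_j)}2\prod_{j=0}^mG(\Delta_j).
\]

The principal knots cut $I$ into $k+1$ pieces, each of length at least $c$. There are at most $(r+1)^{2k+1}$ ways to choose the indices of the principal knots and of a longest gap in each piece. Each of these $k+1$ gaps has $G\le C(r+1)\eps$. Use as coordinates the principal knots, each of which ranges over an interval of length $2L\eps$, and the lengths of the other $r$ gaps; the Jacobian is again $1$. As $\chi\le1$, we obtain
\begin{equation}\label{eq:gaps}
V_{k+r}\le CW(r+1)^{3k+2}\Big(\frac{\kappa w}2\Big)^r\int_{\Delta_1+\dots+\Delta_r\le2R}\ \prod_{j=1}^rG(\Delta_j)\,d\Delta_j.
\end{equation}
Bound the indicator of the domain by $e^{\zeta(2R-\sum\Delta_j)}$, and use
\[
\int_0^\infty G(\Delta)e^{-\zeta\Delta}\,d\Delta\le2\eps\Big(\log\frac1{\zeta\eps}+C\Big).
\]
This gives \eqref{eq:upper}, and keeping the factors $\chi(t_j)$ gives the second claim.

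If $f$ is not separated then some gap has length at most $2H\eps$. For fixed $r$ it is one of the $r$ gaps in \eqref{eq:gaps}. Since $\int_0^{2H\eps}G\le C\eps\log H$ and $\int_0^{2R}G\le C\eps H$, such $f$ have measure $O\big(W(w\eps H)^rH^{-1}\log H\big)=o(W)$.
\end{proof}

For $r\ge1$ we may take $\zeta=r$ in \eqref{eq:upper}, and use $\log(1/y)+C\le C'y^{-1/2}$ for $y\le1$. This gives $V_{k+r}\le w^CW(Cw^2\eps/r)^{r/2}$. Now $w^2\eps=o(w)$, and $(y/r)^{r/2}\le e^y$ for $y>0$. So for each fixed $\eta>0$,
\begin{equation}\label{eq:crude}
\sum_{m\le w}V_m\le We^{o(w)},\qquad\sum_{\eta w\le m\le w}V_m\le We^{-\eta w}.
\end{equation}

For separated functions we can compute the measure asymptotically.

\begin{lemma}\label{lem:glue}
Let $u_1<\dots<u_r$, together with the $\tau_l$, cut $I$ into intervals of lengths $\delta_0,\dots,\delta_{k+r}\ge H\eps$. Under $V$ restricted to the separated elements of $\cF_{k+r}$, the density of the surplus knots at $u$ is
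\[
(1+o(1))^{r+1}\,W_0\,\frac{\prod_{j=1}^r\kappa w\eps\chi(u_j)}{\prod_{j=0}^{k+r}\delta_j},
\qquad\text{where }\ W_0=\mu^k(2\eps)^{2k+2}\prod_{l=1}^k\frac{\rho(\tau_l,\sigma_l)}{|\sigma_l|}.
\]
The $o(1)$ is uniform in $r$ and $u$. All jumps of these functions are bounded by a constant.
\end{lemma}

\begin{proof}
Let $f$ be a function with surplus knots $u$ and principal knots $t_l^*$ within $L\eps$ of $\tau_l$. Let $s_l^*$ be the jump at $t_l^*$, and put $t_0^*=-R$, $t_{k+1}^*=R$. Extend the restriction of $f$ to $[t_l^*,t_{l+1}^*]$, without new knots, to a function $f_l$ on $\R$. Let $g_l$ be the affine function agreeing with $g$ on $[\tau_l,\tau_{l+1}]$, and put $e_l=f_l-g_l$. Let $y\in\R^{r+2k+2}$ list the values of each $e_l$ at $\tau_l$, at $\tau_{l+1}$ and at the surplus knots between them.

For fixed $u$, the vector $y$ determines $f$, and we use it as a system of coordinates. On one piece, the map from the initial affine part of $f_l$ and its jumps to these values has Jacobian equal to the product of the $\delta_j$ in that piece. The initial affine part of $f_l$ is the final affine part of $f_{l-1}$ plus $s_l^*(x-t_l^*)$, and the map from $(t_l^*,s_l^*)$ to the coefficients of this last function has Jacobian $|s_l^*|$. Hence
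\begin{equation}\label{eq:jac}
d\alpha\,d\beta\,ds\,dt^*=\frac{dy}{\prod_l|s_l^*|\prod_j\delta_j}.
\end{equation}

We claim that the set of $y$ arising from $\cF_{k+r}$ lies between the cubes $\|y\|_\infty\le\eps(1\pm C/H)$. Let $f\in\cF_{k+r}$. On each of the intervals in the statement, the relevant $e_l$ is affine, and is bounded by $\eps$ except possibly within $L\eps$ of the ends. So $\|y\|_\infty\le\eps(1+C/H)$.

Conversely, let $\|y\|_\infty\le\eps(1-2L/H)$, and define the $e_l$ by linear interpolation. Their slopes are at most $2/H$ in absolute value. So the final affine part of $f_{l-1}$ and the initial affine part of $f_l$ have slopes differing by $\sigma_l+O(1/H)$, and values at $\tau_l$ differing by at most $2\eps$. They therefore cross within $L\eps$ of $\tau_l$, and gluing at the crossings gives a function $f$ with coordinates $y$. At distance more than $L\eps$ from $\tau_1,\dots,\tau_k$, the difference $f-g$ equals the relevant $e_l$, and is bounded by $\eps$. Within $L\eps$ of $\tau_l$ we have $f=\max(f_{l-1},f_l)$ and $g=\max(g_{l-1},g_l)$ if $\sigma_l>0$, and the same with minima if $\sigma_l<0$. So there $|f-g|\le\max(|e_{l-1}|,|e_l|)\le\eps$. This proves the claim.

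On the larger cube, $t_l^*=\tau_l+O(\eps)$, $s_l^*=\sigma_l+O(1/H)$, and the surplus jumps are $O(1/H)$. The lemma follows from \eqref{eq:jac}, \eqref{eq:kappa} and the continuity and positivity of $\rho$.
\end{proof}

Next we compare $V$ with the law of the network. Let $\cE$ be the event that $N\le w/2$ and \eqref{eq:R2} holds, and put
\[
Q=\frac{(1-\cP)^w}{2\pi w\sqrt{\det\Sigma_*}}.
\]

\begin{lemma}\label{lem:compare}
We have $\PP(F\setminus\cE)=o(QW)$. For measurable $\mathcal S\subseteq\cF_m$ we have $\PP(f_\theta\in\mathcal S,\ \cE)\le CQ\,V(\mathcal S)$. If $m=o(w)$ and all jumps are bounded by a constant on $\mathcal S$, then
\[
\PP(f_\theta\in\mathcal S,\ \cE)=(1+o(1))^{m+1}Q\,V(\mathcal S).
\]
\end{lemma}

\begin{proof}
On the event $N=m$, the ordered knots and their jumps have density
\[
(1-\cP)^w\,\frac{w!}{(w-m)!\,w^m}\,\mu^m\prod_j\rho(t_j,s_j),
\]
and the fraction lies between $(1-m/w)^m$ and $1$. Given $N=m$, the matrix $\Sigma$ is independent of the inner neurons and their output weights. Given all of these, $(\alpha,\beta)$ is Gaussian with covariance $\Sigma$ and mean $O(\sum_j|s_j|)$. On $\cE$ its density is at most $C/w$, which proves the upper bound.

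Under the extra hypotheses, both this mean and $(\alpha,\beta)$ are $O(m+1)$ on $\mathcal S$. So on $\cE$ the density is $(2\pi)^{-1}(\det\Sigma)^{-1/2}e^{-O((m+1)^2/w)}$. Since $\Sigma/w\to\Sigma_*$ in probability, bounded convergence gives the asymptotic formula.

Finally, suppose that $(t,s)$ can be completed by some $(\alpha,\beta)$ to a function within $\eps$ of $g$. Then the completions within $2\eps$ of $g$ fill a set of area at least $2\eps^2/R$. Consequently
\[
\PP(F\setminus\cE)\le\frac{C(1-\cP)^w}{\eps^2}\Big(e^{-cw}\sum_{m\le w/2}V_m(2\eps)+\sum_{w/2<m\le w}V_m(2\eps)\Big).
\]
This is $o(QW)$, by \eqref{eq:crude} for the tolerance $2\eps$ and the assumption $\eps\ge w^{-A}$.
\end{proof}

\begin{proposition}\label{prop:tight}
Let $X=I$. If $w\eps\to0$ then, conditionally on $F$, we have $N/w\to0$ in probability. If $\kappa w\eps H\to\lambda$, the conclusions of Theorem~\ref{thm:tight} hold, and for $\lambda<1$
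\[
\PP(F)\sim QW_0\prod_{l=0}^k\frac1{(\tau_{l+1}-\tau_l)(1-\lambda\chi(\tau_l))(1-\lambda\chi(\tau_{l+1}))}.
\]
\end{proposition}

\begin{proof}
Until the last step assume $w\eps\to0$, which is automatic if $\lambda<\infty$. Note that $W_0/W$ is a positive constant. Lemma~\ref{lem:glue} with $r=0$ and Lemma~\ref{lem:compare} give $\PP(F)\ge cQW$. By Lemma~\ref{lem:compare} again, any subset of $\bigcup_{m\le w}\cF_m$ of measure $o(W)$ has conditional probability $o(1)$. The first claim now follows from \eqref{eq:crude}.

\emph{The case $\lambda<1$.} Fix $r$. We integrate the density of Lemma~\ref{lem:glue} one piece at a time. Suppose that $[\tau_l,\tau_{l+1}]$ has length $\Lambda$ and contains $q$ surplus knots, cutting it into intervals of lengths $\delta_0,\dots,\delta_q$. Then
\[
\frac1{\delta_0\cdots\delta_q}=\frac1\Lambda\sum_{i=0}^q\prod_{j\ne i}\frac1{\delta_j}.
\]
In the $i$th term use the $\delta_j$ with $j\ne i$ as coordinates. The domain lies between the cubes $[H\eps,1/H]^q$ and $[H\eps,\Lambda]^q$, both of which have measure $(1+o(1))H^q$ for $\prod d\delta_j/\delta_j$. On the smaller cube, $i$ knots are within $q/H$ of $\tau_l$ and the rest are within $q/H$ of $\tau_{l+1}$. The piece therefore contributes a factor tending to
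\[
\frac1\Lambda\sum_{i=0}^q\big(\lambda\chi(\tau_l)\big)^i\big(\lambda\chi(\tau_{l+1})\big)^{q-i}.
\]
Sum over the ways to distribute $r$ knots among the pieces, and discard the non-separated functions by Lemma~\ref{lem:upper}. By Lemma~\ref{lem:compare}, $\PP(F,\ \cE,\ N=k+r)/(QW_0)$ tends to the coefficient of $z^r$ in
\[
\prod_{l=0}^k\frac1{(\tau_{l+1}-\tau_l)(1-\lambda\chi(\tau_l)z)(1-\lambda\chi(\tau_{l+1})z)}.
\]
By \eqref{eq:upper} with $\zeta=1$, this ratio is at most $C(r+1)^{3k+2}\big(\frac{1+\lambda}2\big)^r$ for all $r$. Dominated convergence gives the asymptotics of $\PP(F)$ and the limit law \eqref{eq:pgf}. For each $r$, the functions outside the smaller cubes have measure $o(W)$, which gives the claim on the positions of the knots.

\emph{The upper bound for $1\le\lambda<\infty$.} Here $H\sim\log w$. Fix $x\in(0,1)$. Taking $\zeta=r/H$ in \eqref{eq:upper} gives
\begin{equation}\label{eq:super}
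V_{k+r}\le W\big(\lambda(1-x)+o(1)\big)^r\qquad\text{uniformly for }w^x\le r\le w-k.
\end{equation}
If $x>1-1/\lambda$ these terms have sum $o(W)$, so $N<k+w^x$ with high probability.

\emph{The lower bound for $1<\lambda<\infty$.} Fix $0<x<1-1/\lambda$, and $\eta>0$ with $\lambda(1-\eta)(1-x)>1$. Choose a closed interval $J\subset I$ which contains no $\tau_l$ and on which $\chi\ge1-\eta$. Put $r=\lceil w^x\rceil$. Consider the separated $f\in\cF_{k+r}$ for which $u_1$ lies in the left half of $J$ and each $u_{j+1}-u_j$ lies in $[H\eps,|J|/(2r)]$. By Lemma~\ref{lem:glue} they have measure at least
\[
cW\big((1-o(1))(1-\eta)\kappa w\eps\big)^r\Big(\log\frac{|J|}{2rH\eps}\Big)^{r-1}=W\big(\lambda(1-\eta)(1-x)+o(1)\big)^r.
\]
Lemma~\ref{lem:compare} then gives, for some $c'>0$,
\begin{equation}\label{eq:gain}
\PP(F)\ge(1-\cP)^w\exp(c'w^x).
\end{equation}
For $0<x'<x$, the unconditioned binomial law satisfies
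\[
\PP(N\le w^{x'})\le(1-\cP)^w\exp(Cw^{x'}\log w)=o(\PP(F)).
\]
Together with the upper bound, this proves part (2) of Theorem~\ref{thm:tight} for $\lambda<\infty$.

\emph{The positions of the knots for $1<\lambda<\infty$.} Given $\eta\in(0,1)$, choose $0<x<1-1/\lambda$ with $\lambda(1-x)(1-\eta)^\eta<1$. With high probability $N-k\ge w^x$. For the functions having a proportion at least $\eta$ of their knots in $\{\chi\le1-\eta\}$, Lemma~\ref{lem:upper} improves \eqref{eq:super} by a factor $(1-\eta)^{\eta r}$. The sum over $r\ge w^x$ is then $o(W)$. As $\eta$ is arbitrary and $\chi$ is continuous, this proves part (3).

\emph{The case $\lambda=\infty$.} Given $x\in(0,1)$, choose a finite $\lambda'$ with $x<1-1/\lambda'$, and $\eps'\to0$ with $\kappa w\eps'\log(1/\eps')\to\lambda'$. Eventually $\eps\ge\eps'$. Since $\PP(F)$ is non-decreasing in $\eps$, the bound \eqref{eq:gain} holds, and we conclude as before.
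\end{proof}

Theorem~\ref{thm:loose} follows. Parts (1) and (3) and the `if' statements in (2) are contained in Proposition~\ref{prop:loose}. For the `only if' statements, take a subsequence on which $w^{1/4}\eps$ (respectively $w\eps$) is bounded, and a further subsequence on which $w\eps$ converges in $[0,\infty]$. Then apply Proposition \ref{prop:tight}, \ref{prop:critical} or \ref{prop:loose}, according as the limit is zero, finite and positive, or infinite.

\section{Spherical weights, uniform biases}\label{sec:spherical}

\begin{proof}[Proof of Theorem~\ref{thm:spherical}]
The vector $y=(a_1,\dots,a_w)/T$ is uniform in the unit ball. Given $y$, neuron $i$ is inner with probability $R|y_i|\le1$, independently of the others. So $\E\binom Nj=\binom wjR^j\,\E|y_1\cdots y_j|$. If $h\ge0$ is homogeneous of degree $j$, polar coordinates give
\[
\int_{\R^w}h(y)e^{-|y|^2}\,dy=\Gamma\Big(\frac{w+j}2+1\Big)\int_{|y|\le1}h(y)\,dy.
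\]
Applying this to $|y_1\cdots y_j|$ and to the constant $1$, we find
\[
\E\binom Nj=\binom wj\Big(\frac R{\sqrt\pi}\Big)^j\frac{\Gamma(\frac w2+1)}{\Gamma(\frac{w+j}2+1)}.
\]
The case $j=1$ is Holmes's formula. The theorem follows from the inclusion--exclusion identity $\PP(N=m)=\sum_{j\ge m}(-1)^{j-m}\binom jm\E\binom Nj$.
\end{proof}

\end{document}
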